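\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\HH}{\mathcal H}
\newcommand{\BP}{\mathcal P}
\newcommand{\NN}{\mathbb N}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\weakly}{\rightharpoonup}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\title{A short convergence proof for variable metric\\
iterations of averaged operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
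\maketitle

\begin{abstract}
A short, self-contained proof is given of Glaudin's convergence theorem
for inexact, overrelaxed, variable metric iterations of compositions of
averaged operators. All four assertions are read off one decreasing
sequence of functions.
\end{abstract}

\section{Introduction}

Many splitting methods amount to iterating compositions of averaged
operators \cite{BC17,Co04}. Their analysis has been extended to variable
metrics in \cite{CV13,CV14} and to overrelaxations in \cite{CY15}, and
the main theorem of Glaudin \cite{Gl18} accommodates both, together with
summable errors. The only proof of that theorem known to us is the
original one. It adapts the estimates of \cite{CY15} and then calls on
three separate convergence theorems for variable metric quasi-Fej\'er
sequences from \cite{CV13}.

Our purpose is to give a direct proof which needs neither this theory
nor a lemma on perturbed recursive inequalities. We rescale the metrics
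and add the tail of the error series to the distance from the $n$th
iterate to a solution $z$. The resulting quantity $r_n(z)$ decreases,
and the two summability assertions follow from a single telescoping sum.
Its limit satisfies a Pythagorean identity, which yields weak
convergence, as well as strong convergence when the solution set has an
interior point. This last step also closes a gap, as the result invoked
for it in \cite{Gl18} has a hypothesis that the theorem does not supply
(Remark~\ref{r:gap}).

Section~\ref{sec:not} fixes the notation and proves the two classical
facts on monotone metrics that we use. Section~\ref{sec:main} contains
the theorem, its proof, and a comparison with earlier arguments.

\section{Notation and background}
\label{sec:not}

We work in a real Hilbert space $\HH\neq\{0\}$ with scalar product
$\scal{\cdot}{\cdot}$ and norm $\|\cdot\|$, and write $\weakly$ for weak
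and $\to$ for strong convergence. For bounded self-adjoint operators,
$U\preccurlyeq V$ means that $\scal{Ux}{x}\leq\scal{Vx}{x}$ for all
$x\in\HH$. Given $\alpha>0$, the class $\BP_\alpha(\HH)$ consists of the
bounded self-adjoint operators $U$ with $\alpha\Id\preccurlyeq U$. Each
of them induces the Hilbert norm $\|x\|_U=\sqrt{\scal{Ux}{x}}$. The
symbols $\Fix T$, $\inte S$, and $d_S$ stand for the fixed point set of
$T$, the interior of $S$, and the distance to $S$. Monotonicity of
sequences is meant in the wide sense.

\begin{definition}
\label{d:av}
Let $U\in\BP_\alpha(\HH)$ and $\phi\in\left]0,1\right]$. We call
$T\colon\HH\to\HH$ \emph{$\phi$-averaged on $(\HH,U)$} when, for all $x$
and $y$ in $\HH$,
\begin{equation}
\label{e:av}
\frac{1-\phi}{\phi}\|(\Id-T)x-(\Id-T)y\|_U^2
\leq\|x-y\|_U^2-\|Tx-Ty\|_U^2.
\end{equation}
\end{definition}

Such an operator is nonexpansive for $\|\cdot\|_U$, and \eqref{e:av} is
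unchanged if $U$ is multiplied by a positive number.

The next lemma expresses that inversion reverses order and that bounded
monotone sequences of self-adjoint operators converge pointwise; see
\cite[\S104]{RN55} and \cite[Lemmas~2.1 and~2.3]{CV13}.

\begin{lemma}
\label{l:1}
Let $\beta>0$, let $(V_n)_{n\in\NN}$ in $\BP_\beta(\HH)$ satisfy
$V_n\preccurlyeq V_{n+1}\preccurlyeq\Id$ for all $n$, and write
$\|\cdot\|_n=\|\cdot\|_{V_n^{-1}}$.
\begin{enumerate}
\item
\label{l:1i}
$\|u\|\leq\|u\|_{n+1}\leq\|u\|_n\leq\beta^{-1/2}\|u\|$ for all
$u\in\HH$ and $n\in\NN$.
\item
\label{l:1ii}
There is $W\in\BP_1(\HH)$ such that, whenever $u\in\HH$, $v_n\weakly0$,
and $k_n\to+\infty$,
\[
\|v_n+u\|_{k_n}^2-\|v_n\|_{k_n}^2\to\|u\|_W^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:1i}: For $V\in\BP_\beta(\HH)$, completing the square gives
$\|u\|_{V^{-1}}^2=\max_{v\in\HH}(2\scal{u}{v}-\|v\|_V^2)$, which
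decreases as $V$ increases.

\ref{l:1ii}: For $k\geq n$, the operator $A=V_n^{-1}-V_k^{-1}$ satisfies
$0\preccurlyeq A\preccurlyeq\beta^{-1}\Id$ by \ref{l:1i}, so
$\beta\|Au\|^2\leq\scal{Au}{u}=\|u\|_n^2-\|u\|_k^2$. Hence
$(V_n^{-1}u)_{n\in\NN}$ is a Cauchy sequence, and its limit $Wu$ defines
an operator $W\in\BP_1(\HH)$. The difference in the statement equals
$\scal{2v_n+u}{V_{k_n}^{-1}u}$, which tends to $\scal{u}{Wu}$.
\end{proof}

\section{Main convergence result}
\label{sec:main}

Here is the theorem of \cite[Section~3]{Gl18}; see
Remark~\ref{r:statement} for two misprints in the original.

\begin{theorem}
\label{t:1}
Let $\alpha>0$, let $(\eta_n)_{n\in\NN}$ be a summable sequence in
$\left[0,+\infty\right[$, and let $(U_n)_{n\in\NN}$ in $\BP_\alpha(\HH)$
satisfy
\begin{equation}
\label{e:U}
\mu=\sup_{n\in\NN}\|U_n\|<+\infty\quad\text{and}\quad
(\forall n\in\NN)\quad U_n\preccurlyeq(1+\eta_n)U_{n+1}.
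\end{equation}
Fix an integer $m\geq1$. For $n\in\NN$ and $1\leq i\leq m$, take
$e_{i,n}\in\HH$, $\alpha_{i,n}\in\left]0,1\right[$, and an operator
$T_{i,n}$ which is $\alpha_{i,n}$-averaged on $(\HH,U_n^{-1})$. Write
$T_n=T_{1,n}\cdots T_{m,n}$ and $T_{i+,n}=T_{i+1,n}\cdots T_{m,n}$, with
$T_{m+,n}=\Id$. Let $\phi_n\in\left]0,1\right]$ be such that $T_n$ is
$\phi_n$-averaged on $(\HH,U_n^{-1})$, and let
$\lambda_n\in\left]0,1/\phi_n\right]$. Starting from $x_0\in\HH$, define
\begin{equation}
\label{e:algo}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
y_n=T_{1,n}\big(T_{2,n}(\cdots(T_{m,n}x_n+e_{m,n})\cdots)
+e_{2,n}\big)+e_{1,n}\\[1mm]
x_{n+1}=x_n+\lambda_n(y_n-x_n).
\end{array}
\right.
\end{equation}
Assume that $S=\bigcap_{n\in\NN}\Fix T_n\neq\varnothing$ and that
$\sum_{n\in\NN}\lambda_n\|e_{i,n}\|_{U_n^{-1}}<+\infty$ for each $i$.
\begin{enumerate}
\item
\label{t:i}
$\sum_{n\in\NN}\lambda_n(1/\phi_n-\lambda_n)
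\|T_nx_n-x_n\|_{U_n^{-1}}^2<+\infty$.
\item
\label{t:ii}
If, for some $\varepsilon\in\left]0,1\right[$, we have
$\lambda_n\leq\varepsilon+(1-\varepsilon)/\phi_n$ for all $n$, then, for
each $z\in S$ and each $i\in\{1,\ldots,m\}$,
\[
\sum_{n\in\NN}\frac{\lambda_n(1-\alpha_{i,n})}{\alpha_{i,n}}
\big\|(\Id-T_{i,n})T_{i+,n}x_n-(\Id-T_{i,n})T_{i+,n}z
\big\|_{U_n^{-1}}^2<+\infty.
\]
\item
\label{t:iii}
The sequence $(x_n)_{n\in\NN}$ has a weak limit in $S$ exactly when all
its weak sequential cluster points lie in $S$. If this holds and
$\inte S\neq\varnothing$, the limit is strong.
\item
\label{t:iv}
The sequence $(x_n)_{n\in\NN}$ has a strong limit in $S$ exactly when
$\varliminf d_S(x_n)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\tau_n=\mu\prod_{k\geq n}(1+\eta_k)$, so that
$0<\mu\leq\tau_n\leq\tau_0<+\infty$. By \eqref{e:U}, Lemma~\ref{l:1}
applies to $V_n=U_n/\tau_n$ with $\beta=\alpha/\tau_0$. Since
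$\|\cdot\|_n^2=\tau_n\|\cdot\|_{U_n^{-1}}^2$, we may use $\|\cdot\|_n$
in place of $\|\cdot\|_{U_n^{-1}}$ in all hypotheses and conclusions.
Define
\[
\delta_n=\sum_{k\geq n}\lambda_k\sum_{i=1}^m\|e_{i,k}\|_k
\quad\text{and}\quad
(\forall z\in S)\quad r_n(z)=\|x_n-z\|_n+\delta_n,
\]
and note that $\delta_n\to0$.

Fix $z\in S$, and let $p_n=x_n+\lambda_n(T_nx_n-x_n)$ be the error-free
update. The operators $T_{i,n}$ being nonexpansive,
$\|y_n-T_nx_n\|_n\leq\sum_{i=1}^m\|e_{i,n}\|_n$, that is,
$\|x_{n+1}-p_n\|_n\leq\delta_n-\delta_{n+1}$. As the norms decrease,
\begin{equation}
\label{e:step}
r_{n+1}(z)\leq\|p_n-z\|_n+\delta_n.
\end{equation}
Next, put $\Delta_n=\|x_n-z\|_n^2-\|p_n-z\|_n^2$ and
$D_n=\|x_n-z\|_n^2-\|T_nx_n-z\|_n^2$. By \eqref{e:av},
$D_n\geq(1/\phi_n-1)\|T_nx_n-x_n\|_n^2$. Expanding the squares, and then
applying this bound to $(1-\theta)D_n$, we obtain for every
$\theta\in[0,1]$
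\begin{align}
\Delta_n
&=\lambda_nD_n+\lambda_n(1-\lambda_n)\|T_nx_n-x_n\|_n^2\nonumber\\
&\geq\theta\lambda_nD_n
+\lambda_n\Big(\theta+\frac{1-\theta}{\phi_n}-\lambda_n\Big)
\|T_nx_n-x_n\|_n^2.
\label{e:theta}
\end{align}
The choice $\theta=0$ shows that $\Delta_n\geq0$. Since
$a^2-b^2\leq(a+\delta_n)^2-(b+\delta_n)^2$ when $a\geq b$, it follows
from \eqref{e:step} that $\Delta_n\leq r_n(z)^2-r_{n+1}(z)^2$. Therefore
\begin{equation}
\label{e:key}
(r_n(z))_{n\in\NN}\ \text{decreases}\quad\text{and}\quad
\sum_{n\in\NN}\Delta_n\leq r_0(z)^2.
\end{equation}

\ref{t:i}: Sum \eqref{e:theta} over $n$ with $\theta=0$.

\ref{t:ii}: Summing \eqref{e:theta} with $\theta=\varepsilon$ gives
$\sum_{n\in\NN}\lambda_nD_n<+\infty$. This suffices, because the
inequalities \eqref{e:av} for $T_{i,n}$ at the points $T_{i+,n}x_n$ and
$T_{i+,n}z$ add up to
\[
\sum_{i=1}^m\frac{1-\alpha_{i,n}}{\alpha_{i,n}}
\big\|(\Id-T_{i,n})T_{i+,n}x_n-(\Id-T_{i,n})T_{i+,n}z\big\|_n^2
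\leq D_n.
\]

\ref{t:iii}: By \eqref{e:key}, $(x_n)_{n\in\NN}$ is bounded and, for
each $z\in S$, $\|x_n-z\|_n$ tends to $r(z)=\inf_nr_n(z)$. If a
subsequence satisfies $x_{k_n}\weakly x\in S$, then
Lemma~\ref{l:1}\ref{l:1ii} with $v_n=x_{k_n}-x$ and $u=x-z$ gives
\begin{equation}
\label{e:pyth}
(\forall z\in S)\quad r(z)^2=r(x)^2+\|x-z\|_W^2,
\end{equation}
so $x$ is the unique minimizer of $r$ on $S$. Thus, if all weak
sequential cluster points lie in $S$, there is only one, and
$x_n\weakly x\in S$. The converse is clear.

Suppose in addition that $z\in\inte S$. By boundedness, there is
$t\in\left]0,1\right[$ such that $z_n=z+t(x_n-x)\in S$ for all $n$. As
$x_n-z_n=(1-t)(x_n-x)+(x-z)$, \eqref{e:pyth} and
Lemma~\ref{l:1}\ref{l:1ii} give
\[
r(x)^2+\|x-z_n\|_W^2=r(z_n)^2\leq r_n(z_n)^2
\to(1-t)^2r(x)^2+\|x-z\|_W^2.
\]
Since $z_n\weakly z$, we have $\varliminf\|x-z_n\|_W\geq\|x-z\|_W$.
Hence $r(x)\leq(1-t)r(x)$, so $r(x)=0$ and $x_n\to x$.

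\ref{t:iv}: For $k\geq n$ and $z\in S$, we have
$\|x_k-x_n\|\leq r_k(z)+r_n(z)\leq2r_n(z)$. Taking the infimum over $z$
yields
\[
\sup_{k\geq n}\|x_k-x_n\|\leq2\beta^{-1/2}d_S(x_n)+2\delta_n.
\]
If $\varliminf d_S(x_n)=0$, then $(x_n)_{n\in\NN}$ is thus a Cauchy
sequence, and its limit $x$ satisfies $d_S(x)=0$. The operators $T_n$
are continuous, so $S$ is closed and $x\in S$. The converse is clear.
\end{proof}

\begin{remark}
\label{r:statement}
The relaxation range is printed as $\left]0,\phi_n\right[$ in
\cite{Gl18}, whereas the proof there works with
$\left]0,1/\phi_n\right[$. Theorem~\ref{t:1} covers both. The definition
of averagedness is printed there with $Tx-x$ in place of
$(\Id-T)x-(\Id-T)y$, which would force $T=\Id$ when $\phi<1$.
Definition~\ref{d:av} is the standard one, and it is the one used in the
proofs of \cite{Gl18}. As in that paper, $\phi_n$ may be any
averagedness constant of $T_n$; an explicit one is given in
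\cite[Proposition~2.5]{CY15}.
\end{remark}

\begin{remark}
The proof in \cite{Gl18}, like that of its fixed metric model
\cite[Proposition~3.4 and Theorem~3.5]{CY15}, analyzes three perturbed
recursions in succession. The first bounds the iterates. The second uses
this bound to control the errors and proves \ref{t:i}. The third treats
the series in \ref{t:i} as a further error and proves \ref{t:ii}. Here
\eqref{e:key} replaces all three. Assertions \ref{t:iii} and \ref{t:iv}
are obtained in \cite{Gl18} by quoting results that go back to
\cite[Theorem~3.3, Propositions~3.4 and~4.3]{CV13}. The last three
paragraphs of our proof replace these results along with their proofs.

Several of the devices above are borrowed. Rescaling by products and
compensating for the error series is the usual way of proving lemmas of
Robbins--Siegmund type \cite{RS71}, and the rescaling is applied to
operators in the proof of \cite[Lemma~2.3]{CV13}. The sum over $i$ in
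\ref{t:ii} is taken from \cite{Co04,CY15}. For a fixed metric,
\eqref{e:pyth} and its use for weak convergence belong to the asymptotic
center technique of Opial \cite{Op67} and Edelstein \cite{Ed72}; see
\cite[Section~3]{AB25}. The Cauchy argument in \ref{t:iv} is the
standard one for Fej\'er sequences; compare
\cite[Proposition~3.4]{CV13}. Testing a Fej\'er inequality at moving
points near an interior point is also classical
\cite[Proposition~5.10]{BC17}, where it serves to prove that the
trajectory has finite length. We have not seen elsewhere the joint
derivation of \ref{t:i} and \ref{t:ii} from \eqref{e:theta} and
\eqref{e:key}, or the deduction of strong convergence from
\eqref{e:pyth} at the points $z+t(x_n-x)$.
\end{remark}

\begin{remark}
\label{r:gap}
For the strong convergence in \ref{t:iii}, \cite{Gl18} relies on
\cite[Proposition~3.6]{CV14}, which restates
\cite[Proposition~4.3]{CV13}. Applied to the metrics $U_n^{-1}$, that
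result requires
\begin{equation}
\label{e:reverse}
(\forall n\in\NN)\quad U_{n+1}\preccurlyeq(1+\nu_n)U_n,
\quad\text{where}\quad\nu_n\geq0\ \text{ and }\
\sum_{n\in\NN}\nu_n<+\infty,
\end{equation}
a condition which is assumed explicitly in
\cite[Theorem~4.1(iii)(c)]{CV14}. It does not follow from \eqref{e:U}.
Indeed, in $\HH=\ell^2(\NN)$, let $P_n$ be the projector onto the first
$n$ coordinates and put $U_n=\Id+P_n$. Then \eqref{e:U} holds with
$\eta_n\equiv0$, while the operator inequality in \eqref{e:reverse}
forces $\nu_n\geq1$.

The finite length estimate on which \cite[Proposition~4.3]{CV13} rests
fails too. With these metrics, $T_{i,n}\equiv\Id$, and no errors, we
have $S=\HH$, $x_n\equiv x_0$, and $U_n^{-1}=\Id-P_n/2$, whence
\[
\sum_{n\in\NN}\big\|U_{n+1}^{-1}(x_{n+1}-z)-U_n^{-1}(x_n-z)\big\|
=\tfrac12\|x_0-z\|_{\ell^1},
\]
which is infinite for suitable $z\in\inte S$. Our proof uses neither
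\eqref{e:reverse} nor finite length, and so establishes \ref{t:iii}
under the hypotheses stated in \cite{Gl18}.
\end{remark}

\end{document}
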